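# Risk Bounds for Quantile Estimation by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi, Le, Sears and Smola (2006) bound the excess risk and the coverage of a quantile estimator in terms of Rademacher complexity. The usual proof of such bounds combines three results: bounded differences, symmetrization by a second sample, and contraction. We replace all three by a four-line inequality about one observation and a single induction over the sample. The only other ingredient is Hoeffding's lemma, whose short proof is included. The published risk bound omits a hypothesis on the range of the loss. We recover it under that hypothesis, determine exactly when the hypothesis can be dropped, and give the optimal confidence coefficient in general. The coverage bound follows without any additional hypothesis.

**Keywords:** quantile estimation, pinball loss, Rademacher complexity, uniform convergence

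## 1. Introduction

Conditional quantiles are commonly estimated by minimizing the pinball loss (Koenker and Bassett, 1978). Takeuchi et al. (2006) carry this out with kernels and give two finite sample guarantees. Their Theorem 6 bounds the excess risk, and their Theorem 7 bounds the probability that a new response falls below the estimate. We give a short, self-contained proof of both.

### 1.1 Motivation

The original proofs invoke Bartlett and Mendelson (2002, Theorem 8) and the contraction inequality of Ledoux and Talagrand (1991). The simplest complete argument known to us is the textbook one (Shalev-Shwartz and Ben-David, 2014, Chapter 26; Bach, 2024, Chapter 4). It has three stages:

- The largest deviation between expected and empirical loss is compared with its mean, by an induction over the sample (McDiarmid, 1989).
- That mean is compared with the Rademacher average of the losses, by drawing a second sample and randomly exchanging points between the two.
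- The loss is removed from the Rademacher average, by another induction (Meir and Zhang, 2003).

Our observation is that the second stage is unnecessary. The third stage uses a random sign to produce two copies of the loss with opposite signs, but a centered loss $\mathbf E g-g(z)$ already contains two such copies. One can therefore pass directly from a centered loss to a signed function value. As this step involves one observation only, it fits inside the induction of the first stage, and the other induction disappears as well.

Section 2 contains this argument, and Section 3 reads off the two guarantees. Section 4 compares the proof with earlier work.

### 1.2 Notation and Basic Definitions

Let $z=(x,y)$ and $z_i=(x_i,y_i)$, $1\le i\le m$, be iid with values in $\mathcal Z\subseteq\mathcal X\times\mathbb R$. Let $\sigma,\sigma_1,\dots,\sigma_m$ be uniform signs, independent of each other and of the data. Throughout, $0<\delta<1$, and $\mathcal F$ is a nonempty class of measurable functions $f:\mathcal X\to[-B,B]$ with $B>0$. Suprema range over $\mathcal F$ and, as in the original paper, are taken to be measurable.[^1]

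**Definition 1 (Rademacher Complexity)** *In the normalization of Takeuchi et al. (2006),*

$$\mathcal R_m(\mathcal F):=\mathbf E\sup_f\Big|\frac2m\sum_{i=1}^m\sigma_if(x_i)\Big|.$$

For $\tau\in(0,1)$ the pinball loss is $l_\tau(\xi):=\max\{\tau\xi,(\tau-1)\xi\}$. Its Lipschitz constant is $L:=\max\{\tau,1-\tau\}$. The expected and empirical risks are

$$R[f]:=\mathbf E\,l_\tau(y-f(x)),\qquad R_{\rm emp}[f]:=\frac1m\sum_{i=1}^m l_\tau(y_i-f(x_i)).$$

Statements about $R$ presuppose that it is finite. Let $f_\tau^*$ minimize $R$ over $\mathcal F$. An *estimate* is any data-dependent $f_\tau\in\mathcal F$ with $R_{\rm emp}[f_\tau]\le R_{\rm emp}[f_\tau^*]$. This is the property used in the original proof, and every empirical risk minimizer has it.

[^1]: This is automatic for countable classes. Theorem 4 extends from a countable class to pointwise limits of sequences from it, by bounded convergence. This covers balls in a separable reproducing kernel Hilbert space (RKHS) with bounded kernel.

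### 1.3 The Published Risk Bound

Theorem 6 of Takeuchi et al. (2006) asserts that, with probability at least $1-\delta$,

$$R[f_\tau]-R[f_\tau^*]\le 2L\,\mathcal R_m(\mathcal F)+(4+LB)\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{1}$$

The summand $4$ does not scale with the units of $y$. It comes from Bartlett and Mendelson (2002, Theorem 8), where losses lie in $[0,1]$. That hypothesis is missing from the statement of (1).

Theorem 5 below holds for all $\tau$ and $B$. It implies (1) under the missing hypothesis, and also without it when $LB\le4/3$. For every $\tau$ and $B$ with $LB>4/3$, the unrestricted statement is false (Appendix A).

## 2. Uniform Convergence

We treat both guarantees together. Suppose that each $f\in\mathcal F$ is assigned a measurable loss $g_f:\mathcal Z\to\mathbb R$. Suppose also that there are constants $\Lambda,c>0$ such that, for all $f,h\in\mathcal F$ and all points $z=(x,y)$ and $z'$ of $\mathcal Z$,

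$$|g_f(z)-g_h(z)|\le\Lambda\,|f(x)-h(x)|,\tag{2a}$$

$$|g_f(z)-g_f(z')|\le c.\tag{2b}$$

These conditions make the losses uniformly bounded, so all expectations below are finite. We write $\mathbf Eg_f$ for $\mathbf E\,g_f(z)$.

### 2.1 One Observation

The first lemma does the work of both symmetrization and contraction.

**Lemma 2 (Replacement)** *For every bounded $a:\mathcal F\to\mathbb R$,*

$$\mathbf E\sup_f\big[a(f)+\mathbf Eg_f-g_f(z)\big]\le\mathbf E\sup_f\big[a(f)+2\Lambda\sigma f(x)\big].$$

**Proof** Put $b:=a/2$. Then

$$
\begin{aligned}
\mathbf E\sup_f\big[a(f)+\mathbf Eg_f-g_f(z)\big]
&\le\sup_f\mathbf E\big[b(f)+g_f(z)\big]+\mathbf E\sup_h\big[b(h)-g_h(z)\big]\\
&\le\mathbf E\sup_{f,h}\big[b(f)+b(h)+g_f(z)-g_h(z)\big]\\
&\le\mathbf E\sup_{f,h}\big[b(f)+b(h)+\Lambda f(x)-\Lambda h(x)\big]\\
&=\mathbf E\sup_f\big[a(f)+2\Lambda\sigma f(x)\big].
\end{aligned}
$$

The first line maximizes two summands separately, and the second uses $\sup\mathbf E\le\mathbf E\sup$. The third uses (2a), where the absolute value can be dropped because $b(f)+b(h)$ is symmetric in $f$ and $h$. The last line is checked by averaging over $\sigma=\pm1$. ■

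The second lemma is due to Hoeffding (1963). We recall its standard proof (Boucheron et al., 2013, Lemma 2.2).

**Lemma 3 (Hoeffding)** *If $U$ takes values in an interval of length $c$, then $\mathbf Ee^{sU}\le e^{s\mathbf EU+s^2c^2/8}$ for all real $s$.*

**Proof** Let $\psi(s):=\log\mathbf Ee^{sU}$, so that $\psi(0)=0$ and $\psi'(0)=\mathbf EU$. The derivative $\psi''(s)$ is the variance of $U$ under the law reweighted by $e^{sU-\psi(s)}$. It is at most $c^2/4$, since $U$ stays within $c/2$ of the midpoint of the interval. Taylor's theorem gives the claim. ■

### 2.2 The Whole Sample

We now exchange the signed function values for centered losses, one at a time.

**Theorem 4 (Uniform Deviation)** *Under (2a) and (2b), with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathbf Eg_f-\frac1m\sum_{i=1}^mg_f(z_i)\le\Lambda\,\mathcal R_m(\mathcal F)+c\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{3}$$

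**Proof** For $0\le k\le m$ define

$$V_k(z_1,\dots,z_k):=\mathbf E_{>k}\sup_f\Big[\sum_{i\le k}\big(\mathbf Eg_f-g_f(z_i)\big)+2\Lambda\sum_{i>k}\sigma_if(x_i)\Big],$$

where $\mathbf E_{>k}$ integrates out the pairs $(z_i,\sigma_i)$ with $i>k$. Then $V_0\le m\Lambda\mathcal R_m(\mathcal F)$, and $V_m/m$ is the supremum of the left side of (3).

Fix $k\ge1$ and $z_1,\dots,z_{k-1}$. Apply Lemma 2 to $(z_k,\sigma_k)$, taking for $a(f)$ the sum of the terms with $i\ne k$, and then apply $\mathbf E_{>k}$. This gives $\mathbf E_{z_k}V_k\le V_{k-1}$. By (2b), changing $z_k$ changes each bracket, and hence $V_k$, by at most $c$. Lemma 3 therefore yields

$$\mathbf E_{z_k}e^{sV_k}\le e^{sV_{k-1}+s^2c^2/8}\qquad\text{for } s>0.$$

By induction, $\mathbf Ee^{sV_m}\le e^{sV_0+ms^2c^2/8}$. For $t>0$, Markov's inequality with $s=4t/c^2$ gives

$$\Pr\{V_m>V_0+mt\}\le e^{-2mt^2/c^2}.$$

Take $t=c\sqrt{\log(1/\delta)/(2m)}$. ■

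## 3. Analysis of Quantile Estimates

Each guarantee now amounts to a choice of $g_f$.

### 3.1 Bounding the Excess Risk

As is customary, we measure the loss relative to $f_\tau^*$:

$$g_f(z):=l_\tau(y-f(x))-l_\tau(y-f_\tau^*(x)).\tag{4}$$

**Theorem 5 (Excess Risk)** *Let $c=4LB$, or let $c$ be any other positive constant for which the functions (4) satisfy (2b). With probability at least $1-\delta$, every estimate $f_\tau$ satisfies*

$$R[f_\tau]-R[f_\tau^*]\le L\,\mathcal R_m(\mathcal F)+c\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{5}$$

**Proof** Since $l_\tau$ is $L$-Lipschitz, (2a) holds with $\Lambda=L$. For the same reason $|g_f|\le2LB$, so (2b) holds with $c=4LB$. Apply Theorem 4. The left side of (3) equals

$$\big(R[f]-R[f_\tau^*]\big)-\big(R_{\rm emp}[f]-R_{\rm emp}[f_\tau^*]\big),$$

and the second difference is nonpositive at $f=f_\tau$. ■

Inequality (5) implies (1) whenever $c\le4+LB$. This includes both cases announced in Section 1.3:

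- If the losses lie in $[0,1]$, we may take $c=2$, whatever the value of $B$.
- If $LB\le4/3$, then $4LB\le4+LB$, and no bound on the losses or on $y$ is needed.

The proof also covers any other data-dependent $f\in\mathcal F$, such as a regularized fit, once $R_{\rm emp}[f]-R_{\rm emp}[f_\tau^*]$ is added to the right side of (5).

**Example** Let $\mathcal F$ be the ball of radius $C$ in a separable RKHS with $k(x,x)=1$. Then we may take $B=C$, and

$$\mathcal R_m(\mathcal F)=\frac{2C}m\,\mathbf E\Big\|\sum_i\sigma_ik(x_i,\cdot)\Big\|\le\frac{2C}{\sqrt m},$$

because the squared norm has mean $m$. With probability at least $1-\delta$, the excess risk is thus at most $2LC\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt m$.

### 3.2 Bounding the Coverage

For $\varepsilon>0$ we use the ramps of Takeuchi et al. (2006),

$$r_\varepsilon^+(\xi):=\min\{1,\max\{0,1-\xi/\varepsilon\}\},\qquad r_\varepsilon^-(\xi):=\min\{1,\max\{0,-\xi/\varepsilon\}\}.$$

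They are $1/\varepsilon$-Lipschitz and satisfy $0\le r_\varepsilon^-\le\chi_{(-\infty,0]}\le r_\varepsilon^+\le1$, where $\chi$ denotes an indicator function.

**Theorem 6 (Quantile Property)** *Let $\Delta:=\frac1\varepsilon\mathcal R_m(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2m}}$. Each of the inequalities*

$$\frac1m\sum_{i=1}^mr_\varepsilon^-(y_i-f(x_i))-\Delta\;\le\;\Pr\{y\le f(x)\}\;\le\;\frac1m\sum_{i=1}^mr_\varepsilon^+(y_i-f(x_i))+\Delta$$

*holds with probability at least $1-\delta$ simultaneously for all $f\in\mathcal F$, and in particular for $f_\tau$.*

**Proof** The middle term lies between $\mathbf E\,r_\varepsilon^-(y-f(x))$ and $\mathbf E\,r_\varepsilon^+(y-f(x))$. Apply Theorem 4 with $\Lambda=1/\varepsilon$ and $c=1$. Use $g_f(z)=-r_\varepsilon^-(y-f(x))$ for the lower bound and $g_f(z)=r_\varepsilon^+(y-f(x))$ for the upper bound. ■

This implies Theorem 7 of Takeuchi et al. (2006), which has the larger margin $\frac2\varepsilon\mathcal R_m(\mathcal F)+\sqrt{8\log(1/\delta)/m}$.

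## 4. Discussion

Table 1 compares our proof with the textbook one when every auxiliary result is proved in full. Applied to the same losses, the textbook route also gives the constants of Theorem 4. The contribution is thus the shorter argument, which loses nothing in the constants.

| Ingredient | Textbook proof | Section 2 |
|---|---|---|
| Hoeffding's lemma and Markov's inequality | yes | yes |
| Supremum over pairs of functions | yes | yes |
| Second sample | yes | no |
| Invariance under exchanges between samples | yes | no |
| Rademacher average of the loss class | yes | no |
| Inductions over the sample | two | one |

Table 1: Ingredients of the two proofs.

**Borrowed Ideas** The last two lines of the display proving Lemma 2 are the device by which Meir and Zhang (2003) prove contraction. Maurer (2016) extends that device and its coordinatewise induction to vector-valued classes. The iteration of exponential moments is that of Hoeffding (1963), Azuma (1967) and McDiarmid (1989).

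**Online Learning** Potentials that combine past losses with future random signs appear in the relaxation method of Rakhlin et al. (2012). Block et al. (2022, Section 4) use one close to $V_k$, with uncentered losses, and analyze it by the minimax theorem and symmetrization. Rakhlin and Sridharan (2015) derive tail bounds from regret inequalities. Okoroafor et al. (2026) prove a relative of Theorem 4 for adaptively chosen labels, using symmetrization and the sequential complexities of Rakhlin et al. (2011).

**What Is New** We have not seen elsewhere the first two lines of that display, which apply the Meir–Zhang device directly to a centered loss. They remove the second sample and allow the whole proof to run as one induction.

## Appendix A. The Confidence Coefficient

This appendix is not needed for the proofs above. It uses a standard biased coin construction to show that the coefficient $4LB$ in Theorem 5 cannot be lowered.

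**Proposition 7 (Sharpness)** *Fix $\tau\in(0,1)$, $B>0$ and $0\le\kappa<4LB$. There are a distribution, a class $\mathcal F$ bounded by $B$, a sample size $m$ and $\delta\in(0,1)$ such that, with probability greater than $\delta$, the empirical risk minimizer is unique and satisfies*

$$R[f_\tau]-R[f_\tau^*]>2L\,\mathcal R_m(\mathcal F)+\kappa\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{6}$$

**Proof** Since $l_\tau(\xi)=l_{1-\tau}(-\xi)$, changing the signs of $y$ and $f$ lets us assume $\tau\ge1/2$, so that $L=\tau$. For $0<\eta<1/2$, let $x\in\{\pm1\}$ have $\Pr\{x=-1\}=q:=\frac12-\eta$. Let $y$ be independent of $x$ and uniform on $[B,B+1]$. Take $\mathcal F=\{x\mapsto wx:|w|\le B\}$. This is an RKHS ball for $k(x,x')=xx'$, so $\mathcal R_m(\mathcal F)\le2B/\sqrt m$ by the example in Section 3.1.

As $y\ge wx$, the loss equals $L(y-wx)$. The risk is $L(\mathbf Ey-2\eta w)$, which is minimized at $w=B$. If $\sum_ix_i<0$, the unique empirical minimizer is $w=-B$, and its excess risk is $4LB\eta$.

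Let $m=2n+1$. The largest of the $m+1$ binomial coefficients is at least $2^m/(m+1)$, so

$$\Pr\Big\{\sum_ix_i<0\Big\}\ge\binom m{n+1}q^{n+1}(1-q)^n\ge\frac{2q}{m+1}(1-4\eta^2)^n=:2\delta_m.$$

With $\delta=\delta_m$ and $n\to\infty$, the right side of (6) tends to

$$\frac\kappa2\sqrt{-\log(1-4\eta^2)}.$$

The ratio of this limit to $\eta$ tends to $\kappa<4LB$ as $\eta\to0$. Choose $\eta$ so that the limit is below $4LB\eta$, and then choose $n$ large enough. ■

If $LB>4/3$, we may take $\kappa=4+LB$, and (1) fails. Together with Theorem 5, this shows that (1) holds for all distributions and all classes bounded by $B$ if and only if $LB\le4/3$.

The condition $c\le4+LB$ in Section 3.1 is exact as well. Given $4+LB<c\le4LB$, run the construction with $c/(4L)$ in place of $B$, keeping $\kappa=4+LB$. The resulting class is bounded by $B$, its excess losses satisfy (2b) with constant $c$, and it violates (1).
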